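# A Rule of Signs for Optimal Recommendation under Churn

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender system that knows only aggregated preferences, and loses its user at the first dislike, may have to change category several times before it settles. We ask which sequences of changes a given preference matrix allows. For two categories we answer this exactly. Represent each user type by the interval between its two like-probabilities, colored by the category it prefers. For a matrix with distinct entries, a sequence of categories is followed by an optimal policy for some prior if and only if it can be read from left to right along disjoint intervals. In particular, $|M|$ types force at most $|M|-1$ switches, and this is tight. For any number of categories, we prove that the switches of an optimal policy come in bursts of length $O(H\log(|K|H))$, where $|K|$ is the number of categories and $H$ is the effective horizon. The number of bursts is bounded in terms of the dimensions of the matrix alone. Neither bound depends on the prior or on how well the preferences are separated.

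## 1 Introduction

A recommender system (RS) that cannot identify its users has to learn about them within a single session. Keinan and Ben-Porat [1] capture this situation in the Rec-APC model. The user's type is drawn from a known prior, the RS recommends categories one at a time, and the first dislike ends the session. Every like shifts the belief about the type, so a category that was right at the start can become wrong later. Their main theorem states that, when all preferences are distinct, an optimal policy eventually repeats one category forever.

That theorem says little about what comes first. Its proof allows $O(c^{-5})$ changes of category, where $c$ is a separation parameter that vanishes when two types agree about some category. Similar types are common when types are obtained by clustering. They are also the types that the RS needs longest to tell apart, so one might expect them to make it change category many times.

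This paper asks: *given only the preference matrix, in what order, and how often, can an optimal policy change category?*

### 1.1 Our contribution

We make two contributions. The first is a complete answer for two categories and any number of types. The *pattern* of a policy is its sequence of categories with consecutive repetitions removed.

**Theorem 1.1** (Informal statement of Theorem 3.1). *With two categories, the patterns that are optimal for some prior are exactly the alternating color sequences of disjoint preference intervals.*

Thus the set of optimal patterns depends only on the relative order of the entries of the matrix. We obtain the tight bound of $|M|-1$ switches, and a characterization of the matrices for which a fixed category is optimal under every prior. For a random matrix, the worst prior causes about $\sqrt{2|M|/\pi}$ switches.

The second contribution covers matrices of every size. Let $H=1/(1-p_{\max})$, where $p_{\max}$ is the largest like-probability.

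**Theorem 1.2** (Informal statement of Theorem 4.1). *The switches of an optimal policy lie in boundedly many time intervals of length $O(H\log(|K|H))$. The bound on the number of intervals depends only on $|K|$ and $|M|$.*

For fixed dimensions there are therefore $O(H\log 2H)$ switches, however similar the types are and however skewed the prior is.

### 1.2 Related work

**Success runs.** Rec-APC is a bandit problem whose objective is the length of the first run of successes. Berry and Viscusi [4] and Berry and Fristedt [5] study this objective. The latter show that for independent arms, under a regularity condition on the stage weights, one arm can be used forever. Hidden types make the arms dependent, which is why switching can help.

**Switched systems.** The surviving mass of each type evolves as a switched linear system with diagonal matrices. Colaneri et al. [6] study a convex minimization problem for related positive systems. Wu and He [7] study algorithms for maximizing a convex function of the final state of a switched system. Our bound of $|M|-1$ resembles Feldbaum's bound for time-optimal control of linear systems with real eigenvalues (see [8]). There the switching function is one fixed exponential sum. Here the policy changes the exponents.

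**Techniques.** Exchanging adjacent blocks is a standard argument in scheduling [11], recently used for planning against two-action learners [12]. Our elimination arguments adapt the proof of Descartes' rule by Rolle's theorem [9] and its counterpart in total positivity [10]. The new point is that they still work when the coefficients change in favor of the category being recommended. Our treatment of random matrices follows the greedy analysis of random intervals by Justicz, Scheinerman and Winkler [13].

The closest results are the convergence theorem of [1], restated for well-separated instances in [2], and the work of Ben-Porat et al. [3]. The latter solve the case of two types and two categories, and show that one switch suffices. Their three cases correspond to two intervals of the same color, two disjoint intervals of opposite colors, and two overlapping intervals of opposite colors. Theorem 3.1 extends this classification to any number of types.

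## 2 Problem Definition

### 2.1 The Model

An instance consists of a finite set $M$ of types, a finite set $K$ of categories, a prior $q\in\Delta(M)$, and a matrix $P\in[0,1)^{K\times M}$. A user of type $m$ likes category $k$ with probability $P(k,m)$, and otherwise leaves. A policy is a sequence $\pi=(\pi_t)_{t\ge1}$ of categories. Its value is the expected number of likes,
$$V^\pi=\sum_{t\ge1}\sum_{m\in M}x_t(m),\qquad x_t(m)=q(m)\prod_{j=1}^tP(\pi_j,m).$$
The space of policies is compact in the product topology, and $V^\pi$ is jointly continuous in $(\pi,q,P)$. Hence optimal policies exist, and a limit of optimal policies for converging instances is optimal for the limit instance.

**Useful notation.** A round $s$ is a *switch* if $\pi_s\ne\pi_{s+1}$. A *run* is a maximal block of equal recommendations, so the pattern lists the categories of the runs. We write $[L]_r=1+r+\dots+r^{L-1}$, with $[\infty]_r=1/(1-r)$.

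### 2.2 Preference Intervals and an Illustrating Example

Let $K=\{A,B\}$, and write $a_m=P(A,m)$ and $b_m=P(B,m)$.

**Definition 2.1** (Chain). A type with $a_m\ne b_m$ has a *preference interval* $I_m$, the open interval between $a_m$ and $b_m$. Its *color* is $A$ if $a_m>b_m$, and $B$ otherwise. A *chain* is a sequence of such types $m_1,\dots,m_n$ with alternating colors and $\sup I_{m_j}\le\inf I_{m_{j+1}}$ for all $j<n$.

**Example 2.2.** Consider the following matrix.

| | $m_1$ | $m_2$ | $m_3$ |
|---|---|---|---|
| $A$ | 0.3 | 0.4 | 0.9 |
| $B$ | 0.1 | 0.6 | 0.7 |

The intervals $(0.1,0.3)$, $(0.4,0.6)$ and $(0.7,0.9)$ form a chain with colors $ABA$. By Theorem 3.1, the patterns that are optimal for some prior are $A$, $B$, $AB$, $BA$ and $ABA$.

Now lower $P(A,m_2)$ to $0.2$. Every type keeps its favorite category and its top like-probability, but the first two intervals overlap. Only $A$, $B$ and $BA$ remain, so no prior makes it optimal to switch from $A$ to $B$.

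## 3 Optimal Patterns with Two Categories

**Theorem 3.1.** *Let $K=\{A,B\}$, and let all entries of $P$ lie in $(0,1)$.*

1. *Suppose $q$ gives positive weight to some type with $a_m\neq b_m$. Then the pattern of every optimal policy is the color sequence of a chain in the support of $q$.*
2. *Suppose the entries of $P$ are distinct. Then every chain is the support of a prior under which every optimal policy has the chain's color sequence as its pattern.*

We give the proof here, and prove the four lemmas it uses in Appendix A.

**Proof of Theorem 3.1.** *Part 1.* Delete the types with $q(m)=0$ or $a_m=b_m$, since they contribute equally to all policies. We identify $A$ with $+1$ and $B$ with $-1$.

Let $\pi$ be an optimal policy with at least $n$ runs. Denote the category and length of run $i$ by $w_i$ and $L_i$, and put $t_i=L_1+\dots+L_i$, with $t_0=0$. If run $n$ is infinite, set $w_{n+1}=-w_n$ and $L_{n+1}=1$. For $i\le n$ define
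$$\Xi_i(m)=x_{t_{i-1}}(m)\,[L_i]_{P(w_i,m)}\,[L_{i+1}]_{P(w_{i+1},m)},\qquad \xi_i(r)=r^{t_{i-1}}[L_i]_r[L_{i+1}]_r .$$
The only consequence of optimality that we need is that exchanging adjacent runs does not help.

**Lemma 3.2.** *For every $i\le n$, we have $w_i\sum_m(a_m-b_m)\,\Xi_i(m)\ge0$.*

Call a matrix *regular* if every square submatrix with consecutive rows, and arbitrary columns in their original order, has positive determinant.

**Lemma 3.3.** *If $0<r_1<\dots<r_{|M|}<1$, then the matrix with entries $X_i(m)=\xi_i(r_m)$ is regular.*

The next lemma is a rule of signs whose coefficients may move in the direction of the current sign.

**Lemma 3.4.** *Let $X$ be a regular $n\times J$ matrix with $J\ge1$, and let $w_1,\dots,w_n$ be alternating signs. Let $d_i(m)$ be nonzero numbers whose sign $\chi_m$ does not depend on $i$. Suppose that*
$$w_i\sum_m X_i(m)d_i(m)\ge0\quad(i\le n),\qquad w_i\big(d_{i+1}(m)-d_i(m)\big)\ge0\quad(i<n,\ m\le J).$$
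*Then $w_1\cdots w_n$ is a subsequence of $\chi_1\cdots\chi_J$.*

Choose any distinct points $r_m\in I_m$, and number the types so that the points increase. Put
$$d_i(m)=(a_m-b_m)\,\Xi_i(m)/\xi_i(r_m).$$
The sign of $d_i(m)$ is the color of $m$, and Lemma 3.2 gives the first inequality in Lemma 3.4. For the second, $w_{i+2}=w_i$ implies
$$\frac{d_{i+1}(m)}{d_i(m)}=\frac{\varphi_i(P(w_i,m))}{\varphi_i(r_m)},\qquad \varphi_i(r)=\frac{r^{L_i}[L_{i+2}]_r}{[L_i]_r}=\frac{[L_{i+2}]_r}{r^{-1}+\dots+r^{-L_i}}.$$
The function $\varphi_i$ is increasing. So the ratio is at least $1$ when $m$ has color $w_i$, and at most $1$ otherwise. This is the second inequality.

Hence $w_1\cdots w_n$ is a subsequence of the colors of the points $r_m$, read from left to right. The points were arbitrary, so the following lemma applies.

**Lemma 3.5.** *If an alternating word is such a subsequence for every choice of distinct points $r_m\in I_m$, then it is the color sequence of a chain.*

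In particular $n\le|M|$, so $\pi$ has finitely many runs. Taking $n$ to be their number proves Part 1.

*Part 2.* Let $m_1,\dots,m_n$ be a chain with colors $w_1,\dots,w_n$. We use induction on $n$. For $n=1$, take the point mass on $m_1$.

For $n>1$, let $q$ be the prior obtained for $m_1,\dots,m_{n-1}$. Let $q_\varepsilon$ give weight $\varepsilon$ to $m_n$ and weights $(1-\varepsilon)q$ to the other types. The policies whose pattern begins with $w_1\cdots w_{n-1}$ form an open set containing all optimal policies for $q$. By compactness, this set contains all optimal policies for $q_\varepsilon$ when $\varepsilon>0$ is small.

Such a policy cannot end by recommending $w_{n-1}$ forever. Indeed, since the entries are distinct,
$$P(w_{n-1},m_n)=\inf I_{m_n}>P(w_{n-1},m_j)\qquad\text{for all }j<n.$$
The belief would therefore converge to the point mass on $m_n$, and a sufficiently late change to $w_n$ forever would increase the value. So every optimal policy has at least $n$ runs. By Part 1 it has at most $n$. ∎

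Let $\ell(P)$ be the length of a longest chain. It can be found greedily: for each starting color, repeatedly take the admissible interval that ends first.

**Corollary 3.6.** *Let $P$ have two rows and distinct entries in $(0,1)$.*

1. *The largest number of switches of an optimal policy, over all priors, is $\ell(P)-1$. This is at most $|M|-1$, with equality when all the types form a chain.*
2. *A fixed category is optimal under every prior if and only if every interval of color $A$ meets every interval of color $B$.*
3. *If the entries are i.i.d. from a continuous distribution on $(0,1)$, then $\ell(P)/\sqrt{|M|}\to\sqrt{2/\pi}$ in probability as $|M|\to\infty$.*

Parts 1 and 2 are immediate from the theorem. Part 3 is proved in Appendix A.

## 4 Bursts of Switches with Any Number of Categories

With three or more categories, successive exchanges of runs compare different pairs of categories, and the argument above no longer applies. We can still bound the switching uniformly. Let $|K|\ge2$ and $p_{\max}>0$, and define
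$$N=\big\lceil 8H\ln(10^6|K|^2H^7)\big\rceil,\qquad D=2^{|K|(3|M|+6)^{|K|-1}}.$$
A *burst* is a set of $N$ consecutive rounds.

**Theorem 4.1.** *Suppose $q$ has full support and $P$ has positive entries and distinct rows. Then the switches of every optimal policy can be covered by at most $D$ bursts. In any other instance, this holds for some optimal policy.*

**Proof of Theorem 4.1.** We extract from the policy a sequence of exponential sums, each of which overtakes the previous one. We then show that such sequences are short.

**Definition 4.2** (Climb). Fix rates $r_1,\dots,r_J>0$. For $g\in\mathbb R^J$ and $\theta\in\mathbb R$, write $g[\theta]=\sum_e g(e)\,r_e^{\theta}$. A *climb* of length $n$ consists of real times $\theta_1<\dots<\theta_n$, labels $k_1,\dots,k_n$, and vectors $g_1,\dots,g_n$ such that:

- (a) if $i<j$ and $k_i=k_j$, then $g_j\le g_i$ coordinatewise;
- (b) $g_{i+1}[\theta_{i+1}]>g_i[\theta_{i+1}]$ for all $i<n$.

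**Lemma 4.3.** *A climb with $J$ rates and at most $k$ distinct labels has length less than $2^{\binom{k+J-1}{k-1}}$.*

The next lemma shows that an optimal policy can take one more step of a climb soon after it has used all its categories twice.

**Lemma 4.4.** *Suppose $q$ has full support and $P$ has positive entries and distinct rows. Let $\pi$ be optimal. Let $K'$ be the set of categories it uses in a finite window $[T_0,T_1]$, and suppose $|K'|\ge2$. Then there are $J\le(|K|-1)|M|+1$ rates, and vectors $g_t\in\mathbb R^J$ for the rounds $t$ of the window, with the following properties.*

1. *If $t<\tau$ and $\pi_t=\pi_\tau$, then $g_\tau\le g_t$.*
2. *Let $T_0\le t<t'<t''\le T_1-N$. If $\pi$ uses all of $K'$ in each of $[t,t']$ and $[t',t'']$, then $g_\tau[\tau]>g_t[\tau]$ for some round $\tau\in(t,t''+N]$.*

Both lemmas are proved in Appendix B. Put $Y=(3|M|+6)^{|K|-1}$ and $C=2^Y$. Since $\binom nk\le(3n/k)^k$, every climb built from Lemma 4.4 has length at most $C$.

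Assume first that the instance satisfies the hypotheses of Lemma 4.4. Define $D_1=0$ and $D_k=C(2D_{k-1}+3)$. We claim that if a window $[T_0,T_1]$ uses at most $k$ categories, then $D_k$ bursts cover the switches in $[T_0,T_1)$. This is clear for $k=1$. For the induction step, we may assume that the window uses exactly $k\ge2$ categories.

Start at $t=T_0$. Choose $t'$ and then $t''$ as early as possible so that $[t,t']$ and $[t',t'']$ each contain all $k$ categories. Move from $t$ to the round $\tau$ given by Lemma 4.4, and repeat. Stop when $t'$ or $t''$ does not exist in the window, or when $t''+N>T_1$. The visited rounds $t$, with labels $\pi_t$ and vectors $g_t$, form a climb. So at most $C$ rounds are visited.

Consider the switches from one visited round up to the next, or from the last one up to $T_1$. Each of $[t,t'-1]$ and $[t',t''-1]$ misses a category, and so needs at most $D_{k-1}$ bursts. Three more bursts cover $t'-1$, $t''-1$ and $[t'',t''+N-1]$. The same count applies when the window ends earlier. This proves the claim.

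Now $D_k+1\le4C(D_{k-1}+1)$, so $D_{|K|}\le(4C)^{|K|-1}\le 2^{|K|Y}=D$. Every finite set of switches is thus covered by $D$ bursts. It follows that there are at most $DN$ switches in total, and that $D$ bursts cover all of them.

For any other instance, take approximating instances with full-support priors and distinct entries in $(0,p_{\max}]$. A subsequence of their optimal policies converges to an optimal policy $\pi$. Every finite set of switches of $\pi$ consists of switches of one approximating policy, so the same conclusion follows. ∎

**Remark 4.5.** The number of bursts must grow with $|M|$. In Part 2 of Theorem 3.1, we can add the open condition that each of the first $n-1$ runs is longer than $N$. The same induction then gives instances that need $|M|-1$ bursts.

## 5 Discussion and Future Work

For two categories, the order of the entries of the preference matrix determines which patterns can be optimal. For any number of categories, similar types and skewed priors cannot cause unboundedly many switches once the dimensions and $p_{\max}$ are fixed.

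Theorem 4.1 is less precise than Theorem 3.1 in two respects. First, $D$ is doubly exponential in $|K|$, so the bound implicit in [1] can be smaller on well-separated instances. Second, our bound on the number of switches within a burst depends on $H$. Theorem 3.1 shows that this dependence is unnecessary for two categories. We do not know whether it can be removed for three or more.

## A Omitted Proofs from Section 3

**Proof of Lemma 3.2.** Consider a type with like-probabilities $a$ and $b$. Recommending $A$ for $L$ rounds and then $B$ for $L'$ rounds earns $a[L]_a+a^Lb[L']_b$ per unit of mass. The opposite order earns $b[L']_b+b^{L'}a[L]_a$, and both orders leave the same surviving mass. The difference is
$$a[L]_a(1-b^{L'})-b[L']_b(1-a^L)=(a-b)[L]_a[L']_b .$$
This also holds when one length is infinite, with $r^\infty=0$.

So the expression in the lemma is the value lost by exchanging runs $i$ and $i+1$, which is nonnegative. If run $i+1$ is infinite, the exchange deletes run $i$. If run $i=n$ is infinite, it inserts one recommendation of the other category before that run. ∎

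**Proof of Lemma 3.3.** We use Descartes' rule for power series [9]: a nonzero power series that converges on $(0,1)$ has at most as many zeros there as its coefficients have sign changes.

Write $\xi_j(r)=\sum_\tau n_j(\tau)r^\tau$. The coefficients $n_j$ are nonnegative and supported on $[t_{j-1},t_{j+1}-2]$. For $j<n$ and $t_j-1\le\tau\le t_{j+1}-1$, only $n_j(\tau)$ and $n_{j+1}(\tau)$ can be nonzero, and
$$n_j(\tau)=\min\{L_j,\ t_{j+1}-1-\tau\},\qquad n_{j+1}(\tau)=\min\{L_{j+2},\ \tau-t_j+1\}.$$
On this range, the ratio $n_{j+1}/n_j$ starts at $0$ and is nondecreasing.

Take a nontrivial combination $\sum_j y_j\xi_j$ of $k$ consecutive functions. It is not identically zero, because the lowest exponents $t_{j-1}$ are distinct. On the range above, its coefficients can change sign only from that of $y_j$ to that of $y_{j+1}$. Before the first such range and after the last, only one of the $k$ functions contributes. Hence the coefficients have at most $k-1$ sign changes, and the combination has at most $k-1$ zeros in $(0,1)$.

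The determinant $\det[\xi_j(r_l)]$ therefore does not vanish on the connected set $0<r_1<\dots<r_k<1$. To find its sign, replace each $r_l$ by $\varepsilon r_l$ and let $\varepsilon\to0$. The leading term is a positive multiple of the generalized Vandermonde determinant $\det[r_l^{t_{j-1}}]$, which is positive. ∎

**Proof of Lemma 3.4.** We use induction on $J$. If $J=1$, every $w_i$ equals $\chi_1$, so $n=1$.

Let $J\ge2$, and scale the rows so that $X_i(J)=1$. For $m<J$, put
$$X'_i(m)=X_i(m)-X_{i+1}(m)\quad(i<n),\qquad X'_n(m)=X_n(m).$$
Consider the minor of $X'$ with rows $i,\dots,j$ and column set $S$. If $j<n$, row operations show that it equals the minor of $X$ with rows $i,\dots,j+1$ and columns $S\cup\{J\}$. If $j=n$, it equals the minor of $X$ with the same rows and columns. So $X'$ is regular.

For $i<n$, the hypotheses and $w_{i+1}=-w_i$ give
$$w_i\sum_{m\le J}X_{i+1}(m)d_i(m)\le w_i\sum_{m\le J}X_{i+1}(m)d_{i+1}(m)\le0 .$$
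Subtract this from the inequality for row $i$. Column $J$ cancels, leaving
$$w_i\sum_{m<J}X'_i(m)d_i(m)\ge0.\tag{1}$$

If $\chi_J=-w_n$, then (1) also holds for $i=n$, because we have dropped a negative term. By induction, $w_1\cdots w_n$ is a subsequence of $\chi_1\cdots\chi_{J-1}$.

If $\chi_J=w_n$, apply the induction hypothesis to the first $n-1$ rows, if there are any, and match $w_n$ with $\chi_J$. ∎

**Proof of Lemma 3.5.** Let the word be $w_1\cdots w_n$. Put $\rho_0=0$, and let $\rho_j$ be the smallest right endpoint of an interval of color $w_j$ contained in $(\rho_{j-1},1)$. If $\rho_1,\dots,\rho_n$ all exist, we have the required chain. Suppose instead that the construction first fails at step $h\le n$.

Take $\varepsilon>0$ smaller than every positive difference among $0$ and the endpoints of the intervals. Cut $(0,1)$ at the points $\rho_1-\varepsilon,\dots,\rho_{h-1}-\varepsilon$, obtaining open zones $Z_1,\dots,Z_h$.

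No interval of color $w_j$ is contained in $Z_j$. Such an interval would start at or after $\rho_{j-1}$. For $j<h$ it would end before $\rho_j$, contradicting the choice of $\rho_j$. For $j=h$ it would contradict the failure of the construction.

An interval that is contained in no zone meets two adjacent zones. So every interval $I_m$ meets a zone $Z_j$ for which $w_j$ differs from the color of $m$. Choose the distinct points $r_m$ in such zones. Then no point in $Z_j$ has color $w_j$.

Suppose these points contain $w_1\cdots w_h$ as a subsequence. By induction on $j$, its $j$th point lies in a zone of index greater than $j$. This is impossible for $j=h$. ∎

**Proof of Corollary 3.6, Part 3.** Only the order of the entries matters, so we may take them uniform. First let the types $(a_m,b_m)$ be the points in $(0,1)^2$ of a Poisson process of intensity $\mu$ on the positive quadrant. Fix a starting color, and construct $\rho_1,\rho_2,\dots$ greedily as above, using all points of the quadrant.

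Given the first $j-1$ steps, the number of intervals of the next color inside $(\rho_{j-1},\rho_{j-1}+y)$ is Poisson with mean $\mu y^2/2$. So the increments $\sqrt\mu\,(\rho_j-\rho_{j-1})$ are i.i.d., with tail $e^{-y^2/2}$ and mean $\sqrt{\pi/2}$. By the law of large numbers, the greedy chain within $(0,1)$ has length $(1+o(1))\sqrt{2\mu/\pi}$ in probability, for either starting color.

Adding types cannot decrease $\ell(P)$. Comparing with $\mu=(1\pm\eta)|M|$ and letting $\eta\to0$ completes the proof. ∎

## B Omitted Proofs from Section 4

### B.1 Proof of Lemma 4.3

Let $C(k,J)$ be the supremum of the lengths of climbs with $J$ rates and at most $k$ labels. Conditions (a) and (b) give $C(1,J)=C(k,0)=1$. We show that for $k\ge2$ and $J\ge1$,
$$C(k,J)\le1+C(k-1,J)\,C(k,J-1).\tag{2}$$
This implies $C(k,J)+1\le(C(k-1,J)+1)(C(k,J-1)+1)$, and the lemma follows by induction from Pascal's rule.

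Take a climb of length $n$. Dividing all rates by the largest preserves (a) and (b), so assume $r_e\le r_J=1$ for all $e$. For $e<J$ put $\hat g_i(e)=g_i(e)\ln(1/r_e)$. The vectors $\hat g_i$ use $J-1$ rates and satisfy (a). Moreover, $\hat g_i[\theta]=-\frac{d}{d\theta}g_i[\theta]$.

*Claim.* If $i<j$ and $k_i=k_j$, then there are an index $l$ with $i<l<j$ and a time $\theta\in(\theta_l,\theta_{l+1})$ such that $\hat g_l[\theta]>\hat g_i[\theta]$.

Suppose not. Then $(g_l-g_i)[\theta]$ is nondecreasing on $[\theta_l,\theta_{l+1}]$ for every such $l$. By (b), $(g_{i+1}-g_i)[\theta_{i+1}]>0$. Using monotonicity and (b) alternately, we reach $(g_j-g_i)[\theta_j]>0$. This contradicts (a), and proves the claim.

Put $E=C(k-1,J)$. Any $E+1$ consecutive terms contain all $k$ labels. So whenever $i+E+1\le n$, the claim applies and gives an index $l\le i+E$.

Start from $i=1$ at time $\theta_1$, and repeatedly move from $i$ to $l$, recording the time $\theta$, the label $k_l$ and the vector $\hat g_l$. The recorded times increase, so we obtain a climb with $J-1$ rates. Let $n'\le C(k,J-1)$ be its length. Its last index $i$ satisfies $i\le1+(n'-1)E$ and $n\le i+E$. This proves (2). ∎

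### B.2 Proof of Lemma 4.4

Write $p=p_{\max}$, so that $p\le e^{-1/H}$. Let $\alpha(\lambda)=\lambda/(1-\lambda)$, and let
$$v_t(m)=\sum_{s>t}\ \prod_{j=t+1}^sP(\pi_j,m)$$
be the value of $\pi$ for type $m$ after round $t$. Both $v_t(m)$ and $\alpha(\lambda)$, for $0\le\lambda\le p$, lie in $[0,H]$.

**Step 1: Gaps and crossings.** For each type $m$, sort the distinct values $P(k,m)$ with $k\in K'$. A *gap* $e$ of type $m$ is a pair $\lambda_e<\lambda'_e$ of consecutive values. There are at most $(|K|-1)|M|$ gaps. There is at least one, because the rows are distinct. In expressions involving a gap, $x_s$ and $v_s$ refer to its type. Define
$$\gamma_e=\ln\frac{\lambda'_e}{\lambda_e},\quad \hat\gamma_e=\min\{\gamma_e,1\},\quad r_e=\sqrt{\lambda_e\lambda'_e},\quad \delta_e=\alpha(\lambda'_e)-\alpha(\lambda_e),\quad \beta_e=\tanh\frac{\gamma_e}4 .$$

Let $\sigma_e(k)=1$ if $P(k,m)\ge\lambda'_e$, and $\sigma_e(k)=0$ otherwise. Put $\epsilon_{s,e}=\sigma_e(\pi_{s+1})-\sigma_e(\pi_s)$. The pair $(s,e)$ is an upward *crossing* if $\epsilon_{s,e}=1$, and a downward crossing if $\epsilon_{s,e}=-1$.

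Call a type *wide* if it has a gap with $\gamma_e\ge1/(8|K|H)$, and call all such gaps *major*. Every other type that has a gap is *narrow*, and we declare one of its gaps with the largest $\gamma_e$ to be major. Set $\mu_e=0$ for the gaps of wide types. For the gaps of narrow types, set
$$\mu_e=\gamma_e\,x_{T_1}\big(v_{T_1}-\alpha(\lambda'_e)\big).$$

We use the rates $r_e$ and one more rate $r_0=1$. The vectors are
$$g_t(e)=\frac{\delta_e}{\alpha(r_e)}\sum_{s=T_0}^{t-1}\frac{x_s}{r_e^s}\big(\epsilon_{s,e}+\beta_e|\epsilon_{s,e}|\big),\qquad g_t(0)=\sum_e\mu_e\sigma_e(\pi_t).$$

**Step 2: Property 1.** Let $t<\tau$ and $\pi_t=\pi_\tau$. Then $g_t(0)=g_\tau(0)$. The crossings of a gap $e$ in $[t,\tau)$ alternate in direction and are even in number. Split them into consecutive pairs $s<s'$, and write $z_s=x_s/r_e^s$. Note that $(1+\beta_e)/(1-\beta_e)=\exp(\gamma_e/2)$.

If the crossing at $s$ is upward, the like-probabilities in rounds $s+1,\dots,s'$ are at least $\lambda'_e$. So $z_{s'}\ge \exp(\gamma_e/2)z_s$, and the pair contributes $(1+\beta_e)z_s-(1-\beta_e)z_{s'}\le0$ to the sum.

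If it is downward, then $z_{s'}\le \exp(-\gamma_e/2)z_s$, and the pair contributes $-(1-\beta_e)z_s+(1+\beta_e)z_{s'}\le0$. Hence $g_\tau(e)\le g_t(e)$.

**Step 3: Using optimality.** Fix $t,t',t''$ as in Property 2, and put $T=t''+N$. Sums over $(s,e)$ now range over the crossings with $t\le s<T$, and $h$ stands for $T-s$. We have $\sum_{\tau=s+1}^Tr^\tau=r^s\alpha(r)(1-r^h)$. Exchanging the order of summation therefore gives
$$S:=\sum_{\tau=t+1}^T\big(g_\tau[\tau]-g_t[\tau]\big)=\sum_{(s,e)}\epsilon_{s,e}\big(\delta_ex_s(1-r_e^h)+\mu_eh\big)+\sum_{(s,e)}\beta_e\delta_ex_s(1-r_e^h).$$
It suffices to show that $S>0$.

For $t\le s\le T$, let $\pi^s$ agree with $\pi$, except that it recommends $\pi_s$ in rounds $s+1,\dots,T$. Thus $\pi^T=\pi$. A type that faces like-probability $\lambda$ in these $h$ rounds, and then follows $\pi$, earns
$$F_h(\lambda)=\alpha(\lambda)+\lambda^h\big(v_T-\alpha(\lambda)\big)$$
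per unit of mass. Telescoping first over $s$ and then over gaps, we get
$$0\le V^\pi-V^{\pi^t}=\sum_{s=t}^{T-1}\big(V^{\pi^{s+1}}-V^{\pi^s}\big)=\sum_{(s,e)}\epsilon_{s,e}\,x_s\big(F_h(\lambda'_e)-F_h(\lambda_e)\big).\tag{3}$$

We compare (3) with the first sum in $S$, term by term. Dropping the index $e$ on the right, the difference is
$$\begin{aligned}E_{s,e}&=x_s\big(F_h(\lambda')-F_h(\lambda)\big)-\delta x_s(1-r^h)-\mu h\\&=x_s\delta(r^h-\lambda^h)+x_s(\lambda'^h-\lambda^h)\big(v_T-\alpha(\lambda')\big)-\mu h.\end{aligned}\tag{4}$$

For the second sum in $S$, use $\beta_e\ge\hat\gamma_e/5$, $\delta_e\ge\lambda'_e-\lambda_e\ge\lambda'_e\hat\gamma_e/2$, and $1-r_e^h\ge1/H$. Let $\omega_{s,e}=\hat\gamma_e^2\lambda'_ex_s$, and let $\Omega_m$ be the sum of $\omega_{s,e}$ over the crossings of type $m$. Then (3) yields
$$S\ge\sum_m\Big(\frac{\Omega_m}{10H}-\sum_{(s,e)\text{ of type }m}|E_{s,e}|\Big).\tag{5}$$
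We show that every type that has a gap contributes a positive amount to (5). Fix such a type $m$.

**Step 4: The error of one crossing.** Both $[t,t']$ and $[t',t'']$ use all of $K'$, so every gap is crossed downward in $[t,t'')$. Let $s_*\ge t$ be the first time that a major gap of $m$ is crossed downward. Let $e_*$ be the highest major gap of $m$ crossed at that time. Write $\hat\gamma_*=\hat\gamma_{e_*}$ and $n=T-s_*$, so that $n\ge N$. We claim that every crossing of type $m$ satisfies
$$|E_{s,e}|\le16|K|H^2h^2\,\hat\gamma\,\hat\gamma_*\;x_s\lambda'^h\,p^{-h/8}.\tag{6}$$

Suppose $m$ is wide. Then $\mu=0$, and (4) gives
$$|E_{s,e}|\le2Hx_s(\lambda'^h-\lambda^h)\le2Hh\hat\gamma\,x_s\lambda'^h.$$
Since $8|K|H\hat\gamma_*\ge1$, (6) follows.

Suppose $m$ is narrow, so that $\gamma=\hat\gamma\le\hat\gamma_*$. Let $\bar\lambda$ be the largest value of $m$. The logarithms of its values differ by at most $|K|\hat\gamma_*\le1/(8H)$. In particular, $\bar\lambda\le\lambda'p^{-1/8}$.

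Put $R_j=x_j(v_j-\alpha(\lambda'))$, so that $\mu=\gamma R_{T_1}$. By the mean value theorem, $\lambda'^h-\lambda^h=h\gamma\zeta^h$ for some $\zeta\in[\lambda,\lambda']$. Thus (4) becomes
$$E_{s,e}=x_s\delta(r^h-\lambda^h)+h\gamma(x_s\zeta^h-x_T)\big(v_T-\alpha(\lambda')\big)+h\gamma(R_T-R_{T_1}).$$
We bound the three terms in turn.

- We have $\delta\le H^2\hat\gamma_*$ and $r^h-\lambda^h\le h\gamma\bar\lambda^h$.
- Both $x_s\zeta^h$ and $x_T$ lie between $x_s\bar\lambda^h\exp(-h|K|\hat\gamma_*)$ and $x_s\bar\lambda^h$. So they differ by at most $h|K|\hat\gamma_*x_s\bar\lambda^h$.
- The recursion $v_j=P(\pi_{j+1},m)(1+v_{j+1})$ gives $R_j-R_{j+1}=x_j\big(P(\pi_{j+1},m)-\lambda'\big)/(1-\lambda')$. Summing over $T\le j<T_1$ yields $|R_T-R_{T_1}|\le|K|H^2\hat\gamma_*x_T$, and $x_T\le x_s\bar\lambda^h$.

Each term is therefore at most $|K|H^2h^2\gamma\hat\gamma_*x_s\bar\lambda^h$ in absolute value. This proves (6).

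**Step 5: Comparison with the crossing at $s_*$.** Let $u=\lambda'_ex_s$, $u_*=\lambda'_{e_*}x_{s_*}$ and $\nu=\max\{h,n\}$. We claim that
$$\big(x_s\lambda'^hp^{-h/8}\big)^2\le u\,u_*\,p^{\nu/2}.\tag{7}$$
The left side equals $u\,x_s\lambda'^{2h-1}p^{-h/4}$.

Suppose $s>s_*$, so that $\nu=n$. The crossing at $s_*$ is downward, which gives $x_{s_*+1}\le u_*$ and hence $x_s\le u_*p^{n-h-1}$. The left side of (7) is then at most $uu_*p^{n+3h/4-2}\le uu_*p^{n/2}$.

Suppose $s\le s_*$, so that $\nu=h\ge N\ge8$. We first show that $\lambda'_{e_*}$, and all like-probabilities of $m$ in rounds $s+1,\dots,s_*$, are at least $\lambda'p^{1/8}$. For a narrow type, all its values are this large.

For a wide type, let $\lambda^-$ be the lowest value reachable from $\lambda'$ by descending through gaps that are not major. Then $\lambda^-\ge\lambda'\exp(-1/(8H))\ge\lambda'p^{1/8}$. The gap just below $\lambda^-$, if there is one, is major.

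- If $s<s_*$, one of rounds $s$ and $s+1$ has like-probability at least $\lambda'$. No major gap is crossed downward at times $s,\dots,s_*-1$. So rounds $s+1,\dots,s_*$ have like-probabilities at least $\lambda^-$.
- If $s=s_*$, the crossing of $e$ is downward, so $P(\pi_{s_*},m)\ge\lambda'\ge\lambda^-$.

In both cases $P(\pi_{s_*},m)\ge\lambda^-$. Since $e_*$ is the highest major gap below this value, $\lambda'_{e_*}\ge\lambda^-$ as well.

As $s_*-s+1\le h$, we obtain $u_*\ge x_s(\lambda'p^{1/8})^h$. So the left side of (7) is at most $uu_*p^{5h/8-1}\le uu_*p^{h/2}$. This proves (7).

**Step 6: Summing the errors.** By (6) and (7),
$$|E_{s,e}|\le16|K|H^2\nu^2p^{\nu/4}\sqrt{\omega_{s,e}\,\omega_{s_*,e_*}}\le16|K|H^2\nu^2p^{\nu/4}\,\Omega_m .$$
Each time $s$ has fewer than $|K|$ crossings of type $m$. The value $\nu=n$ occurs for $n$ times $s$, and each larger value occurs for at most one. Hence the total error of type $m$ is at most
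$$16|K|^2H^2\,\Omega_m\sum_{\nu\ge N}\nu^3\exp\!\Big(-\frac{\nu}{4H}\Big).$$

We have $\nu^3\exp(-\nu/(8H))\le689H^3$ for all $\nu\ge0$, and $\sum_{\nu\ge N}\exp(-\nu/(8H))\le9H\exp(-N/(8H))$. Since $16\cdot689\cdot9<10^5$ and $\Omega_m>0$, the total error is strictly less than
$$10^5|K|^2H^6\exp\!\Big(-\frac{N}{8H}\Big)\,\Omega_m\le\frac{\Omega_m}{10H}.$$
By (5), $S>0$. So $g_\tau[\tau]>g_t[\tau]$ for some $\tau\in(t,T]$, which is Property 2. ∎
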